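# The Exact Complexity Term of the Transductive PAC-Bayesian Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bégin, Germain, Laviolette and Roy [2014] proved a transductive PAC-Bayesian bound, for $m$ labeled examples among $N$, whose complexity term contains the factor $3\ln(m)\sqrt{m(1-m/N)}$. We consider its one-sided form, which bounds the risk from above, and find the smallest valid complexity term for all $1\le m<N$ and every confidence level. Up to rounding, the optimal factor is $e^{NH(m/N)}/\binom Nm\approx\sqrt{2\pi m(1-m/N)}$. For the two-sided form, we find the optimal term when $N=2m$, and determine it to within $\ln 2$ otherwise. We also show that no choice of convex function in their general theorem reaches the optimal order. Our proof uses a maximal inequality for a random walk on training sets in place of Markov's inequality.

## 1 INTRODUCTION

A transductive learner receives the labels of a random part of a finite sample and must predict the others [Vapnik, 1998]. Derbeko et al. [2004] gave PAC-Bayesian guarantees for this task. Bégin et al. [2014] tightened them, using a general theorem and a divergence $\mathcal D^\star$ suited to sampling without replacement. Their bound reads

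$$m\,\mathcal D^\star\big(R_S(G_Q),R_Z(G_Q)\big)\;\le\;\mathrm{KL}(Q\|P)+c, \tag{1}$$

where the *complexity term* $c$ depends only on $m$, $N$ and the confidence parameter $\delta$.

We ask how small $c$ can be, whatever the method of proof. An upper bound on the risk needs (1) only for posteriors with $R_S(G_Q)\le R_Z(G_Q)$. For this one-sided form, we show that the answer is exactly

$$c^\star(m,N,\delta)\;\stackrel{\text{def}}{=}\;N H\!\left(\tfrac mN\right)-\ln\!\left(\left\lfloor \delta\tbinom Nm\right\rfloor+1\right), \tag{2}$$

where $H$ is the binary entropy. The lower bound comes from classifiers that memorize a training set. Most of the work lies in proving that no other prior is worse.

It follows that the square root in the factor of Bégin et al. is necessary, and that the factor $\ln(m)$ is not. The latter cannot be removed by computing more carefully: for $m\le N/2$ and fixed $\delta$, we show that every use of their general theorem incurs it.

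### 1.1 The Transductive Setting

The full sample $Z$ consists of $N$ examples with labels in $\{-1,1\}$. The training set $S$ is uniform on the family $\Omega$ of subsets of $Z$ of size $m$, where $1\le m<N$. We write

$$n=N-m,\qquad \beta=\tfrac mN,\qquad M=|\Omega|=\tbinom Nm,\qquad V=\tfrac{mn}{N}=m\big(1-\tfrac mN\big).$$

A prior $P$ on a set $\mathcal H$ of classifiers is fixed before $S$ is drawn. For a posterior $Q$, the Gibbs risks $R_S(G_Q)$ and $R_Z(G_Q)$ are the expected error rates of $h\sim Q$ on $S$ and on $Z$. With $H(x)=-x\ln x-(1-x)\ln(1-x)$, the divergence in (1) is given by

$$m\,\mathcal D^\star(q,p)=N\Big[H(\beta)-pH\big(\beta\tfrac qp\big)-(1-p)H\big(\beta\tfrac{1-q}{1-p}\big)\Big]. \tag{3}$$

A term with zero weight is read as zero.

### 1.2 Known Transductive PAC-Bayesian Theory

Let $X_K$ be the number of training errors of a fixed classifier that makes $K$ errors on $Z$. For a function $\mathcal D:[0,1]^2\to\mathbb R$, set

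$$\mathcal T_{\mathcal D}(m,N)=\max_{0\le K\le N}\ \mathbf E\,e^{m\mathcal D(X_K/m,\,K/N)}.$$

**Theorem 1** (Bégin et al. [2014], Theorems 5 and 6). *For any $Z$, $\mathcal H$, $P$, any $\delta\in(0,1]$ and any convex $\mathcal D$, with probability at least $1-\delta$, all posteriors $Q$ satisfy*

$$m\,\mathcal D\big(R_S(G_Q),R_Z(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac{\mathcal T_{\mathcal D}(m,N)}{\delta}.$$

*If $20\le m\le N-20$, then $\mathcal T_{\mathcal D^\star}(m,N)\le t(m,N)\stackrel{\text{def}}{=}3\ln(m)\sqrt V$.*

Like Bégin et al., we use the quantity $\alpha(i,K)=\binom Ki e^{-KH(i/K)}$, with $\alpha(0,0)=1$. The next lemma collects the estimates we need.

**Lemma 2.** *Let $\theta_r=r^re^{-r}/r!$, with $\theta_0=1$.*

a) *The sequence $\theta_r$ decreases, and $\alpha(i,i+k)\ge\max(\theta_i,\theta_k)$ for all $i,k\ge0$.*

b) *For $r\ge1$, we have $\theta_r^2\ge \frac1{2\pi(r+1)}$.*

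c) *For $i,k\ge1$ and $v=\frac{ik}{i+k}$, we have $e^{-1/(12v)}\le\sqrt{2\pi v}\,\alpha(i,i+k)\le1$.*

*Proof.* We have $\theta_{r+1}/\theta_r<1$ and $\alpha(i,i+k)=\theta_i\theta_k/\theta_{i+k}$, which gives (a). By Robbins [1955], $\theta_r=e^{-\varepsilon_r}/\sqrt{2\pi r}$ with $\frac1{12r+1}<\varepsilon_r<\frac1{12r}$. This gives (c), and also (b) since $e^{1/(6r)}\le1+\frac1r$. □

## 2 OPTIMAL TRANSDUCTIVE PAC-BAYESIAN BOUNDS

### 2.1 A Maximal Inequality over Training Sets

Call two training sets *neighbors*, written $S\sim S'$, if they differ by the exchange of one example. This makes $\Omega$ a connected graph of degree $mn$, on which the random walk is the Bernoulli–Laplace chain. For $s>0$, define

$$Lw(S)=\sum_{S'\sim S}\big(w(S')-w(S)\big),\qquad \mathcal A_s=s(sI-L)^{-1}.$$

Expanding $\mathcal A_s$ as a geometric series in the adjacency matrix shows that it is symmetric, has positive entries, and has rows summing to one.

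Markov's inequality would control $\mathcal A_sf$ for a single $s$. The next lemma controls all $s$ at no extra cost. It is a finite version of the Hopf–Dunford–Schwartz maximal ergodic theorem [Dunford and Schwartz, 1958]. We prove it by the partial balayage argument, which Spector and Stockdale [2026] use in Euclidean space.

**Lemma 3.** *Let $f$ be a probability distribution on $\Omega$ and let $J\in\{1,\dots,M\}$. All but at most $J-1$ sets $S\in\Omega$ satisfy*

$$\mathcal A_sf(S)\le 1/J\qquad\text{for every } s>0.$$

*Proof.* Consider the functions $w\ge0$ such that $f+Lw\le1/J$ everywhere. Such functions exist: by connectivity we can solve $Lw=1/M-f$, and then add a large constant to $w$. They form a closed set, so one of them minimizes $\sum_Sw(S)$. Fix it, and let $E=\{S:w(S)>0\}$.

We have $E\ne\Omega$, since otherwise we could subtract a constant from $w$. We also have $f+Lw=1/J$ on $E$. Otherwise we could lower $w$ slightly at one point, which does not increase $Lw$ at any other point.

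If $E$ is nonempty, some edge leaves it, and so

$$\frac{|E|}{J}=\sum_{S\in E}f(S)-\sum_{S\in E}\ \sum_{S'\sim S,\ S'\notin E}w(S)<1.$$

Thus $|E|\le J-1$. For $S\notin E$, the identity $\mathcal A_sL=s(\mathcal A_s-I)$ gives

$$\mathcal A_sf(S)=\mathcal A_s(f+Lw)(S)-s\,\mathcal A_sw(S)\le 1/J. \qquad □$$

### 2.2 Comparing $\mathcal D^\star$ with the Random Walk

Let $C\subseteq Z$ be the set of examples on which a classifier is correct. A training set $S$ determines the four counts

$$k=|S\cap C|,\qquad i=|C\setminus S|,\qquad j=|S\setminus C|,\qquad l=|Z\setminus(S\cup C)|.$$

Let $\nu_C$ be the uniform distribution on the training sets with $\min(i,j)=0$. For $a,b\in(0,1)$, define

$$W_{a,b}(S,C)=a^k(1-a)^i\,b^j(1-b)^l.$$

The supremum of $\ln W_{a,b}$ over $a,b$ equals $m\mathcal D^\star-NH(\beta)$. The following theorem is the main step of the paper. It has no multiplicative constant, and its value of $s$ is the same for all classifiers.

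**Theorem 4.** *Let $0<b<\beta<a<1$, and set*

$$\omega=\frac{a(1-b)}{(1-a)b},\qquad \sigma=\frac12\sqrt{\frac{mn}{(1-a)b}},\qquad s=\sigma\Big(1-\frac1\omega\Big).$$

*Then $W_{a,b}(S,C)\le \mathcal A_s\nu_C(S)$ for every $C\subseteq Z$ and every $S\in\Omega$.*

*Proof.* The assumptions give $\omega>1$ and $\frac N2<\sigma<\frac N2\sqrt\omega$.

Fix $C$ and split $\Omega$ into levels $\Omega_r=\{S:\min(i,j)=r\}$, for $r=0,\dots,\bar r$. The counts $(i_r,j_r,k_r,l_r)$ are constant on each level. Moving up one level adds one to $i$ and $j$ and subtracts one from $k$ and $l$, so it divides $W_{a,b}$ by $\omega$. A set in $\Omega_r$ has $k_rl_r$ neighbors in $\Omega_{r+1}$ and $i_rj_r$ neighbors in $\Omega_{r-1}$. In particular, $k_{\bar r}l_{\bar r}=0$.

By symmetry, $y=\mathcal A_s\nu_C$ takes a constant value $y_r>0$ on $\Omega_r$. Put

$$x_r=\frac{y_r}{y_{r-1}}\ \ (1\le r\le\bar r),\qquad x_{\bar r+1}=1,\qquad \pi_r=|\Omega_r|\,y_r,\qquad T_r=\sum_{r'\ge r}\pi_{r'}.$$

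Then $T_0=1$. Outside $\Omega_0$ we have $sy=Ly$. Evaluating this equation on level $r$, and summing it over all levels above $r$, we obtain respectively

$$i_rj_r\big(1/x_r-1\big)=s+k_rl_r(1-x_{r+1})\qquad(1\le r\le\bar r), \tag{4}$$

$$s\,T_{r+1}=\pi_r\,k_rl_r(1-x_{r+1})\qquad(0\le r\le\bar r). \tag{5}$$

As $r$ grows, $i_rj_r$ increases and $k_rl_r$ decreases. Backward induction in (4) therefore gives $x_1\le\dots\le x_{\bar r}\le x_{\bar r+1}=1$.

Let $d$ be the least $r\ge0$ with $x_{r+1}>1/\omega$. The ratio $W_{a,b}/y$ is largest on level $d$, so it suffices to bound it there. From now on, $(i,j,k,l)$ are the counts on that level, and $u_r=(k+r)(l+r)$.

For $r<d$, Equation (5) gives $\sigma T_{r+1}\ge\pi_rk_rl_r$, hence $T_r\le T_{r+1}\big(1+\frac{\sigma}{k_rl_r}\big)$. For $r=d$, it gives $T_d\le\pi_d(1+u_0/\sigma)$. Combining these inequalities,

$$1\le \pi_d\Big(1+\frac{u_0}\sigma\Big)\prod_{r=1}^d\Big(1+\frac\sigma{u_r}\Big).$$

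Since $|\Omega_d|=\binom{k+i}i\binom{l+j}j$, the ratio $W_{a,b}/y$ on level $d$ is at most

$$F\stackrel{\text{def}}{=}\underbrace{\tbinom{k+i}{i}a^k(1-a)^i}_{B_1}\ \underbrace{\tbinom{l+j}{j}b^j(1-b)^l}_{B_2}\ \Big(1+\frac{u_0}\sigma\Big)\prod_{r=1}^d\Big(1+\frac\sigma{u_r}\Big). \tag{6}$$

If $d\ge1$, then $x_d\le1/\omega<x_{d+1}$, and (4) yields $\omega\, ij\le kl+\sigma$. As $\sigma<\frac N2\sqrt\omega$, it follows that

$$ij<kl+N/2. \tag{7}$$

This also holds when $d=0$, since then $ij=0$. Lemma S10, proved in the supplementary material below, shows that (7) implies $F\le1$. □

### 2.3 New PAC-Bayesian Bounds

**Theorem 5.** *For any $1\le m<N$, any set $Z$ of $N$ examples, any set $\mathcal H$ of classifiers, any prior $P$ on $\mathcal H$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all posteriors $Q$ with $R_S(G_Q)\le R_Z(G_Q)$ satisfy*

$$m\,\mathcal D^\star\big(R_S(G_Q),R_Z(G_Q)\big)\le \mathrm{KL}(Q\|P)+c^\star(m,N,\delta).$$

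*Proof.* Let $C_h$ be the set on which $h$ is correct. Apply Lemma 3 with $f=\mathbf E_{h\sim P}\,\nu_{C_h}$ and $J=\lfloor\delta M\rfloor+1$. The exceptional training sets have probability at most $\delta$.

Fix any other $S$. By Theorem 4, for all $0<b<\beta<a<1$,

$$\mathop{\mathbf E}_{h\sim P}W_{a,b}(S,C_h)\le\mathcal A_sf(S)\le 1/J.$$

The change of measure inequality $\mathbf E_Q\,\psi\le\mathrm{KL}(Q\|P)+\ln\mathbf E_P\,e^\psi$ [Donsker and Varadhan, 1975] then gives, for every $Q$,

$$\bar k\ln a+\bar\imath\ln(1-a)+\bar\jmath\ln b+\bar l\ln(1-b)\le \mathrm{KL}(Q\|P)-\ln J, \tag{8}$$

where bars denote expectations under $Q$. Writing $q=R_S(G_Q)$ and $p=R_Z(G_Q)$, we have

$$\bar\jmath=mq,\qquad \bar\jmath+\bar l=Np,\qquad \bar k=m(1-q),\qquad \bar k+\bar\imath=N(1-p).$$

If $q<p$, then $0<p<1$. Let $a$ tend to $\beta\frac{1-q}{1-p}\in(\beta,1]$ and $b$ tend to $\beta\frac qp\in[0,\beta)$. By (3), the left side of (8) tends to $m\mathcal D^\star(q,p)-NH(\beta)$, which proves the claim.

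If $q=p$, then $\mathcal D^\star(q,p)=0$, while $c^\star\ge0$ because $J\le M\le e^{NH(\beta)}$. □

To compare with $t(m,N)$, let $t^\star(m,N)=1/\alpha(m,N)$. By (2) and Lemma 2(c),

$$c^\star(m,N,\delta)=\ln\frac{t^\star(m,N)}\delta-\ln\frac{\lfloor\delta M\rfloor+1}{\delta M},\qquad 1\le \frac{t^\star(m,N)}{\sqrt{2\pi V}}\le e^{\frac1{12V}}. \tag{9}$$

The subtracted rounding term lies between $0$ and $1/(\delta M)$.

**Corollary 6.** *Under the assumptions of Theorem 5, with probability at least $1-\delta$, the following hold together for all $Q$.*

a) *If $R_S(G_Q)\le R_Z(G_Q)$, then $\mathcal D^\star\big(R_S(G_Q),R_Z(G_Q)\big)\le\frac1m\Big[\mathrm{KL}(Q\|P)+\ln\frac{t^\star(m,N)}\delta\Big]$.*

b) $R_Z(G_Q)\le R_S(G_Q)+\sqrt{\frac{1-m/N}{2m}\Big[\mathrm{KL}(Q\|P)+\ln\frac{t^\star(m,N)}\delta\Big]}$.

c) *If $R_S(G_Q)=0$, then $\binom{N(1-R_Z(G_Q))}{m}\big/\binom Nm\ge\delta\, e^{-\mathrm{KL}(Q\|P)}$, where $\binom xm=\frac{x(x-1)\cdots(x-m+1)}{m!}$.*

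*Proof.* We work on the event used in the proof of Theorem 5. Bound (a) follows from (9). Bound (b) follows from $\mathcal D^\star(q,p)\ge2(q-p)^2/(1-\frac mN)$ [Bégin et al., 2014, Equation (14)].

For (c), letting $s\to\infty$ gives $f(S)\le1/J$. If $R_S(G_Q)=0$, then $\nu_{C_h}(S)=1/\binom{|C_h|}m$ for $Q$-almost every $h$. A change of measure yields $\mathbf E_Q\ln\binom{|C_h|}m\ge\ln J-\mathrm{KL}(Q\|P)$. We conclude by the concavity of $\ln\binom xm$ on $x\ge m$. □

When $P=Q$ is a single classifier, Bound (c) is the exact hypergeometric bound for zero training errors. Using it alongside (a) requires no union bound.

### 2.4 Lower Bounds

Call a number $c$ *valid* if, for all $Z$, $\mathcal H$ and $P$, with probability at least $1-\delta$, Inequality (1) holds for all $Q$ with $R_S(G_Q)\le R_Z(G_Q)$. Call it *two-sided valid* if the same is true with no restriction on $Q$.

**Theorem 7.** *Let $1\le m<N$ and $\delta\in(0,1)$.*

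a) *The smallest valid number is $c^\star(m,N,\delta)$.*

b) *The smallest two-sided valid number lies between $c^\star(m,N,\delta)$ and $c^\star(m,N,\frac\delta2)$, which differ by at most $\ln2$.*

c) *If $N=2m$, the smallest two-sided valid number is $c^\star(m,N,\frac\delta2)$.*

*Proof.* Let $Z$ consist of $N$ distinct inputs, all labeled $+1$. For $C\subseteq Z$, let $h_C$ predict $+1$ exactly on $C$.

(a) Validity is Theorem 5. For the converse, choose $J=\lfloor\delta M\rfloor+1$ members $C$ of $\Omega$, and let $P$ be uniform on the corresponding classifiers $h_C$. With probability $J/M>\delta$, the training set is one of the chosen sets. In that case, let $Q$ be the point mass at $h_S$. Its risks are $(q,p)=(0,1-\beta)$, so (3) gives

$$m\mathcal D^\star(q,p)-\mathrm{KL}(Q\|P)=NH(\beta)-\ln J=c^\star(m,N,\delta).$$

Hence (1) fails with probability greater than $\delta$ for every smaller $c$.

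(b) The lower bound follows from (a). Negating all classifiers replaces $(q,p)$ by $(1-q,1-p)$ and leaves $\mathcal D^\star$ unchanged. Two applications of Theorem 5 at level $\delta/2$ thus give the upper bound. Finally, $\lfloor\delta M\rfloor+1\le2(\lfloor\delta M/2\rfloor+1)$.

(c) Here $\Omega$ splits into $M/2$ complementary pairs. Choose $J'=\lfloor\delta M/2\rfloor+1$ pairs and one set $C$ in each, and let $P$ be uniform on these $h_C$. With probability $2J'/M>\delta$, the training set equals a chosen $C$ or its complement. In both cases, the point mass at $h_C$ has $m\mathcal D^\star=NH(\beta)$ and $\mathrm{KL}(Q\|P)=\ln J'$. □

For fixed $m$ and $\delta$, as $N\to\infty$, the optimal factor $\delta e^{c^\star}$ tends to $m!\,e^m/m^m>\sqrt{2\pi m}$. So no valid factor converges to the inductive value $2\sqrt m$ of Maurer [2004].

The example in (a) has training risk $0$ and risk $1$ on the unlabeled examples. A complexity term that depends on the risks may be smaller elsewhere. The next result, a standard counting argument, limits the possible gain at every pair of risks.

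**Proposition 8.** *Let $\delta\in(0,1)$, and let $(q,p)$ be the risks of some classifier on some training set. There are $Z$, $\mathcal H$ and $P$ such that, for every $S$, some posterior $Q$ has risks $(q,p)$ and satisfies*

$$m\mathcal D^\star(q,p)\ge\mathrm{KL}(Q\|P)+c^\star(m,N,\delta)-\ln\frac{2\pi(2V+1)}\delta.$$

*Proof.* Let $(i,j,k,l)$ be the counts corresponding to $(q,p)$. Let $P$ be uniform on the classifiers $h_C$ with $|C|=k+i$, and let $Q$ be $P$ conditioned on $|S\cap C|=k$. Then

$$\mathrm{KL}(Q\|P)=\ln\frac{M}{\binom{k+i}i\binom{l+j}j}=m\mathcal D^\star(q,p)+\ln\frac{\alpha(m,N)}{\alpha(i,k+i)\,\alpha(j,l+j)}.$$

We have $k,j\le m$ and $i,l\le n$. By Lemma 2, the last denominator is at least $\theta_{\min(m,n)}^2\ge\frac1{2\pi(2V+1)}$. Equation (9) completes the proof. □

### 2.5 The General Theorem Cannot Reach the Optimum

Theorem 1 allows any convex $\mathcal D$, so one might hope to recover Theorem 5 from a better choice. We now rule this out, even when $\mathcal D$ depends on $m$, $N$ and $\delta$.

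**Theorem 9.** *Let $1\le m<N$ and $\delta\in(0,1)$.*

a) *We have $\mathcal T_{\mathcal D^\star}(m,N)\ge\frac{\ln V}{2\pi}\,t^\star(m,N)$.*

b) *Let $\mathcal D:[0,1]^2\to\mathbb R$ and $\tau>0$. Suppose that, for all risks $q\le p$ of a classifier and all $\kappa\ge0$,*

$$m\mathcal D(q,p)\le\kappa+\ln\frac{\mathcal T_{\mathcal D}(m,N)}\delta\quad\Longrightarrow\quad m\mathcal D^\star(q,p)\le\kappa+\ln\frac\tau\delta.$$

*Then $\tau\ge\big(1+\frac4{\delta(N-1)}\big)^{-1}\,\frac{\ln V}{2\pi}\,t^\star(m,N)$.*

*Proof.* Consider a classifier with $n$ errors on $Z$. Its number $X$ of training errors is hypergeometric, with mean $V$ and variance $V^2/(N-1)$. By (3),

$$\Pr(X=j)\,e^{m\mathcal D^\star(j/m,\,n/N)}=t^\star(m,N)\,\alpha(j,m)\,\alpha(j,n).$$

Let $\Lambda$ be the sum of these terms over $0\le j\le V/2$. Lemma 2 gives

$$\frac{\Lambda}{t^\star(m,N)}\ge1+\frac1{2\pi}\sum_{j=1}^{\lfloor V/2\rfloor}\frac1{j+1}\ge1+\frac1{2\pi}\ln\frac V4\ge\frac{\ln V}{2\pi}.$$

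This proves (a).

For (b), note that $j/m\le n/N$ in this range. Use the assumed implication with $\kappa=\max\{0,\ m\mathcal D-\ln(\mathcal T_{\mathcal D}/\delta)\}$. At each point $(j/m,n/N)$, it gives

$$e^{m\mathcal D^\star}\le\frac\tau\delta+\frac{\tau\,e^{m\mathcal D}}{\mathcal T_{\mathcal D}(m,N)}.$$

Hence $\Lambda\le\frac\tau\delta\Pr(X\le V/2)+\tau$. Chebyshev's inequality bounds this probability by $4/(N-1)$. □

When $20\le m\le N/2$, we have $V\ge m/2$. The estimate $\mathcal T_{\mathcal D^\star}\le3\ln(m)\sqrt V$ is then sharp up to a constant factor, although the bound derived from it is not.

### 2.6 Relation with Previous Works

The closest result is Corollary 7 of Bégin et al. [2014], which is two-sided and assumes $20\le m\le N-20$. In that range, Theorem 7(b) and Equation (9) give a two-sided factor below $5.06\sqrt V$, whereas $t(m,N)>8.98\sqrt V$. The ratio grows like $\ln m$. Our bounds also cover all smaller sizes, including a single unlabeled example.

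Later transductive works address related questions. Tang and Liu [2024] use martingale arguments to bound the gap between training and test errors for bounded losses. Lu et al. [2026] bound the weighted Jensen–Shannon divergence, a rescaling of $\mathcal D^\star$, between expected risks. Shekhar and Ramdas [2026] invert $\mathcal D^\star$ to estimate the mean of one fixed population, paying a multiple of $\ln(N+1)$. They also use the classical device of conditioning Bernoulli sampling on the sample size, which costs a factor $1/\alpha(m,N)$. That device gives a PAC-Bayesian bound for one pair $(a,b)$ fixed in advance. Theorem 4 gives all pairs with $b<\beta<a$ at the same price. We know of no earlier work that identifies the optimal term in (1).

In the inductive setting, Langford [2002] asked whether the logarithmic term of the PAC-Bayesian bound can be removed. Foong et al. [2021] and Hellström and Guedj [2024] studied the best bounds obtainable by choosing a convex function. Theorems 7 and 9 show that, in transduction, the best complexity term obtainable this way differs from the best valid one by an unbounded amount.

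Two further ideas are borrowed. Writing the divergence as a supremum of simpler comparison functions follows Catoni [2007] and Germain et al. [2009]. Dominating a family of kernels by ergodic averages is the strategy of Stein and Strömberg [1983].

## 3 NUMERICAL COMPARISON

Table 1 evaluates the closed forms. On samples of ordinary size, the upper bound gains about two nats, which is then divided by $m$. Passing from two sides to one accounts for at most $\ln2$ of this. By Theorem 7(a), only the rounding in (9) is left to gain in the complexity term.

| $m$ | $N$ | $t(m,N)$ | $t^\star(m,N)$ | $\ln(t/t^\star)$ |
|---:|---:|---:|---:|---:|
| 100 | 200 | 97.7 | 17.7 | 1.71 |
| 1,000 | 2,000 | 463 | 56.1 | 2.11 |
| 1,000 | 10,000 | 622 | 75.2 | 2.11 |
| 10,000 | 1,000,000 | 2,749 | 249 | 2.40 |

Table 1: The factor of Bégin et al. [2014] and the optimal one-sided factor.

## 4 CONCLUSION

We have determined the exact complexity term of the transductive PAC-Bayesian upper bound based on $\mathcal D^\star$. A uniform prior on memorizing classifiers is a worst case for every sample size and confidence level. The general theorem misses the optimal factor by a multiple of $\ln V$, whichever convex function is used.

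For the two-sided bound with $N\ne2m$, a gap of at most $\ln2$ remains between our upper and lower bounds. We also make no claim that the square-root relaxation in Corollary 6(b) is optimal.

## SUPPLEMENTARY MATERIAL

**Lemma S10.** *Let $i,j,k,l\ge0$ be integers with $m=k+j\ge1$ and $n=i+l\ge1$. Put $N=m+n$, $d=\min(i,j)$ and $u_r=(k+r)(l+r)$. Let $0<b<\frac mN<a<1$ and $\sigma=\frac12\sqrt{\frac{mn}{(1-a)b}}$. If $ij<kl+N/2$, then the quantity $F$ of Equation (6) is at most $1$.*

*Proof.* The statement is unchanged when $(i,k,1-a)$ is exchanged with $(j,l,b)$, which also exchanges $m$ and $n$. The hypothesis can be written as

$$i(j-1)+j(i-1)<2kl+k+l. \tag{10}$$

Let $\phi(x)=xe^{1-x}$. For $x\ge0$, we have $\phi(x)\le1$ and $x\phi(x)^2\le\frac{27}{8e}<\frac54$.

For $i\ge1$, put $\mu_1=(1-a)\frac{k+i}i$. For $j\ge1$, put $\mu_2=b\,\frac{l+j}j$. Then

$$B_1\le\alpha(i,k+i)\,\phi(\mu_1)^i,\qquad B_2\le\alpha(j,l+j)\,\phi(\mu_2)^j. \tag{11}$$

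Indeed, $B_1/\alpha(i,k+i)=\mu_1^i\big(1+\frac{i(1-\mu_1)}k\big)^k$ when $k\ge1$. When $k=0$, this ratio is $\mu_1^i$ with $\mu_1<1$. The bound on $B_2$ is symmetric.

**Case 1: $d=0$.** Since $k\le m$ and $l\le n$,

$$1+\frac{u_0}\sigma\le1+2\sqrt{k(1-a)\,lb}\le\sqrt{1+2k(1-a)}\,\sqrt{1+2lb}.$$

By symmetry, it suffices to show that $B_1^2\big(1+2k(1-a)\big)\le1$ for all $i,k\ge0$. This is clear if $k=0$. If $i=0$, it follows from $B_1^2\le e^{-2k(1-a)}$. Otherwise, let $v=\frac{ik}{i+k}\ge\frac12$, so that $k(1-a)=\mu_1v$. By (11) and Lemma 2(c),

$$B_1^2(1+2\mu_1v)\le\frac1\pi\Big(\frac1{2v}+\mu_1\Big)\phi(\mu_1)^2\le\frac{9}{4\pi}<1.$$

**A common estimate for $d\ge1$.** Define

$$g(r)=\frac{u_r}r,\qquad \gamma=\sqrt{g(i)g(j)}=\sqrt{\frac{mn(k+i)(l+j)}{ij}},\qquad \Sigma=\sum_{r=1}^d\frac1{u_r}.$$

Let $z=\sqrt{\mu_1\mu_2}$ and $z'=z+\frac{\gamma\Sigma}{4d}$, and note that $\sigma=\frac\gamma{2z}$. The arithmetic–geometric mean inequality gives $\phi(\mu_1)^i\phi(\mu_2)^j\le\phi(z)^{2d}$ and

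$$\prod_{r=1}^d\Big(1+\frac\sigma{u_r}\Big)\le\Big(1+\frac{\gamma\Sigma}{2zd}\Big)^d\le\Big(\frac{z'}z\Big)^{2d}.$$

Moreover, $\phi(z)^{2d}(z'/z)^{2d}=\phi(z')^{2d}e^{\gamma\Sigma/2}$. With (11), we obtain

$$F\le\alpha(i,k+i)\,\alpha(j,l+j)\Big(1+\frac{2zu_0}\gamma\Big)\phi(z')^2\,e^{\gamma\Sigma/2}. \tag{12}$$

**Case 2: $d\ge1$ and $kl=0$.** By symmetry, assume $k=0$. Then (10) gives

$$l\ge i(j-1)+j(i-1)+1\ge ij.$$

We have $\gamma^2=(l+i)(l+j)$ and $u_r=r(l+r)$. By (12) and Lemma 2(c),

$$F^2\le\frac{l+j}{2\pi jl}\,e^{\gamma\Sigma}.$$

If $d=1$, then $\gamma^2\le2l(l+1)$. Hence $\gamma\Sigma\le x$, where $x=\sqrt{2l/(l+1)}\in[1,\sqrt2]$. It follows that $F^2\le\frac{e^x}{\pi x^2}\le\frac e\pi<1$.

If $d\ge2$, then $l\ge d(i+j-2)$, so $\gamma\le l+\frac{i+j}2\le(l+1)\big(1+\frac1{2d}\big)$. The sum $\sum_{r\le d}\frac1r$ is at most $1+\ln d$, and also at most $\frac{3d}4$. Therefore

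$$\gamma\Sigma\le\Big(1+\frac1{2d}\Big)\sum_{r=1}^d\frac1r\le\ln d+\frac{11}8.$$

Using $l\ge2j$ and $d\le j$, we get $F^2\le\frac{3}{4\pi}e^{11/8}<0.95$.

**Case 3: $d\ge1$ and $kl\ge1$.** By symmetry, assume $d=j\le i$.

*The prefactor.* From (10),

$$d(d-1)<u_0+\frac{k+l}2\le2u_0. \tag{13}$$

This forces $d\le u_0$, and so $u_1-g(d)=(d-1)(u_0-d)/d\ge0$.

Since $j\le i$, the product $mn=(k+j)(l+i)$ is at least $u_d$ and at least $j\,g(i)$. The latter gives $\gamma/\sqrt{mn}\le g(d)/\sqrt{u_d}\le u_1/\sqrt{u_d}$. By Lemma 2(c),

$$\alpha(i,k+i)\,\alpha(j,l+j)\Big(1+\frac{2zu_0}\gamma\Big)\le\frac{\gamma/2+zu_0}{\pi\sqrt{mn\,u_0}}\le\frac{u_1/2+zu_0}{\pi\sqrt{u_0u_d}}\le\frac{3\max(1,z)}{2\pi}\sqrt{\frac{u_1}{u_d}}.$$

The last step uses $\frac1{2x}+x\le\frac32$ for $x=\sqrt{u_0/u_1}\in[\frac12,1]$.

*The exponent.* Let $\xi\ge\max(\gamma,\ k+l+2d-1)$. For $1\le r\le d$, we have $u_r-u_{r-1}=k+l+2r-1\le\xi$. Therefore

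$$\gamma\Sigma\le\xi\Sigma\le\sum_{r=1}^d\frac{u_r-u_{r-1}}{u_r}+\sum_{r=1}^d\frac{\xi-(u_r-u_{r-1})}{u_1}\le1+\ln\frac{u_d}{u_1}+\frac{d\xi-u_d}{u_1}.$$

Here the first sum is at most $1-\frac{u_0}{u_1}+\ln\frac{u_d}{u_1}$, and the second telescopes.

Since $\frac{3\sqrt e}{2\pi}<\frac45$, inserting both estimates in (12) gives

$$F\le\frac45\,\max(1,z)\,\phi(z')^2\exp\Big(\frac{d\xi-u_d}{2u_1}\Big). \tag{14}$$

*The choice of $\xi$.* Put $\Delta=ij-kl<N/2$. Then $g(i)=N-\Delta/i$ and $g(j)=N-\Delta/j$.

If $\Delta\le0$, then $g(d)\ge\gamma$ and $g(d)\ge N\ge k+l+2d$. We take $\xi=g(d)$, so the exponential in (14) equals $1$. As $z\le z'$, we have $\max(1,z)\phi(z')^2\le\frac54$, and $F\le1$.

If $\Delta>0$, then $\gamma<N<2\sigma$, so $z<1$. We take $\xi=\max(\gamma,\ k+l+2d-1)$ and claim that $d\xi-u_d\le(\sqrt2-1)u_1$. There are three possibilities.

- If $\xi=k+l+2d-1$, then (13) gives $d\xi-u_d=d(d-1)-u_0<\frac{k+l}2\le\frac{u_1}4$.
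- If $\xi=\gamma$ and $d=1$, then $g(i)<N<2g(1)$, so $\gamma-u_1<(\sqrt2-1)u_1$.
- If $\xi=\gamma$ and $d\ge2$, then $d\gamma-u_d\le\frac d2\big(g(i)-g(j)\big)\le\frac\Delta2$. Since $i+j\le\frac{ij}2+2$, we have $2\Delta\le N-1\le k+l+1+\frac{u_0+\Delta}2$. Hence $3\Delta\le2u_1$, and $d\gamma-u_d\le\frac{u_1}3$.

This proves the claim. As $e^{(\sqrt2-1)/2}<\frac54$, Inequality (14) gives $F\le1$. □
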